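# Exact Secure Aggregation over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Model updates are real vectors, but secure computation is built on finite rings. Bounded reals can be added with perfect privacy, yet it has been unclear which nonlinear aggregation rules can be evaluated both exactly and privately. We answer this question for parties that compute with real arithmetic and sign tests. A translation-equivariant rule has such a protocol if and only if, near every input, it is given by a program without branches. In that case two servers with preprocessing achieve perfect privacy. Otherwise no number of servers achieves even a weak form of privacy. For algebraic rules the condition is group-theoretic and strictly stronger than analyticity. It excludes Krum, medians and trimmed means, but admits order-optimal Byzantine robustness up to an arbitrarily small additive error.

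## 1 Introduction

A collaborative training system has to protect its workers from the servers, and its model from the workers. Secure aggregation [1] does the first by revealing only the sum of the updates. Robust aggregation [2–5] does the second by replacing the sum with a nonlinear rule. Once the updates are quantized, general multi-party computation (MPC) [6, 7] can combine the two, at a cost that depends on the precision.

He, Karimireddy and Jaggi [8] aimed for more: a two-server protocol that takes unquantized real updates, has information-theoretic privacy, and returns exactly the output of the robust rule. They share reals additively on a circle, compute pairwise distances with Beaver's triples, and let one server run the rule on these distances in the clear.

Their proposal leaves two questions. First, the circle $\mathbb R/L\mathbb Z$ is not a ring. Beaver's protocol opens a value known only modulo $L$ and multiplies it by a real share, which is not well defined. The other methods we know for multiplying secret reals either round or leak [9–11]. Can exactness and perfect privacy hold together at all? Second, the protocol reveals the distances. Could a better protocol, perhaps with more servers, avoid this?

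In this paper, we answer both questions by determining which rules can be computed exactly and privately. Over finite domains every function can be. Over the reals the boundary is set by branching.

**Main contributions.**

- **Exact and perfectly private:** two servers with preprocessing can evaluate products, quotients, exponentials, logarithms and roots of squarefree polynomials on shared reals, with no error and no leakage (Theorem 1).
- **Complete:** these operations generate everything that is possible. For any other rule, and any number of servers, the privacy failure probabilities of the parties add up to at least one. Handing all inputs to a random server attains this bound (Theorems 2 and 3).
- **Determined by Galois theory:** an algebraic function is privately computable near a point exactly when a subnormal subgroup of its Galois group lies between the local monodromy group and the stabilizer of the function (Theorem 4). The top eigenvalue of a $3\times3$ matrix can fail this test where it is analytic.
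- **Compatible with robustness:** no rule satisfying the standard robustness inequality is privately computable. With any positive additive slack, an order-optimal rule is, at near-linear cost (Corollary 5).

## 2 Problem setup, privacy, and robustness

There are $n$ workers and some servers S1, S2, …. Worker $i$ holds $x_i\in\mathbb R^d$. We write $x=(x_1,\dots,x_n)$ and $x+t=(x_1+t,\dots,x_n+t)$. A *rule* is a map $F:(\mathbb R^d)^n\to\mathbb R^d$ that is bounded on bounded sets and satisfies $F(x+t)=F(x)+t$.

The usual aggregators are rules. An arbitrary locally bounded function $g$ is covered through the rule $x_1+g(x_2-x_1)$, padding with zero coordinates if needed. Our impossibility results therefore also apply to subprotocols that turn shares of $a$ into shares of $g(a)$.

**Computation model.** Each party is a real machine in the style of [12], with a finite program and real constants. It can read its random tape, exchange reals over private channels, and *test* whether a register is negative, zero or positive. Addresses and control flow depend on real registers only through tests. The *instructions* are:

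- $+,\ -,\ \times,\ \div,\ \exp,\ \log$;
- root extraction: given a monic complex polynomial with distinct roots, and a disc with exactly one root inside and none on its boundary, return that root.

Complex numbers are pairs of reals. Each instruction is a real-analytic function on an open set. Using tests, a party can compute floors and all semialgebraic functions, since Euclid's algorithm removes repeated roots. In particular it can run all the standard robust rules.

The tapes may have any joint distribution that does not depend on the inputs. We say that they come from a *dealer*. A protocol *computes $F$ exactly* on a set if, for each $x$ in the set, with probability one all parties halt without an undefined instruction and S1 outputs $F(x)$. The output is published after the protocol ends.

**Branch-free functions.** A function is *branch-free at $x^0$* if some finite sequence of instructions, with real constants and no tests, computes it on a neighborhood of $x^0$. It is *branch-free* if this holds at every point. Different points may use different programs.

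**Security model.** The view of a party consists of its input, its tape and the messages it receives. Put $e_\pi(x)=x_i$ if party $\pi$ is worker $i$, and $e_\pi(x)=F(x)$ if $\pi$ is a server. Party $\pi$ has *exposure* $\delta_\pi$ if there are a Markov kernel $\mathrm{Sim}_\pi$ and a constant $C<\infty$ with

$$\Pr[\mathrm{View}_\pi(x)\in E]\le C\cdot \mathrm{Sim}_\pi(e_\pi(x),E)+\delta_\pi \tag{1}$$

for all admissible $x$ and all events $E$. The *total exposure* is $\sum_\pi\delta_\pi$.

Perfect privacy is the case $C=1$, $\delta_\pi=0$. Condition (1) is deliberately weak. It covers statistical privacy ($C=1$), $(\varepsilon,\delta)$-closeness to a simulation ($C=e^\varepsilon$), and simulators that are told $k$ extra bits about the inputs ($C=2^k$).

Our converse assumes only (1), with all parties following the protocol and none colluding. Our construction is perfectly private against one honest-but-curious server that colludes with any number of malicious workers.

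**Byzantine robustness model.** Let $1\le f<n/2$. For a set $\mathcal H$ of workers, let $\bar x_{\mathcal H}$ be their mean and put $\sigma_{\mathcal H}^2=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|x_i-\bar x_{\mathcal H}\|^2$. A rule is *$(f,\kappa)$-robust with slack $\eta$* if

$$\|F(x)-\bar x_{\mathcal H}\|\le\sqrt\kappa\,\sigma_{\mathcal H}+\eta\qquad\text{for all }x\text{ and all }\mathcal H\text{ with }|\mathcal H|=n-f.$$

The standard definition [13] has $\eta=0$.

**Additive secret sharing.** Let $\mathbb T=\mathbb R/L\mathbb Z$, with representatives in $[0,L)$. A sharing $\langle a\rangle$ of a real $a$ is a pair $(a^{(1)},a^{(2)})\in\mathbb T^2$ that sums to $a$ modulo $L$. It determines $a$ when $|a|\le L/4$. Workers and the dealer use uniformly random sharings. A value known to a server can be shared trivially, with the other share zero. To *open* a value, the servers exchange their shares.

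**Two-server setting.** We call a two-server subprotocol *silent* if the following holds for each server. Given its tape and the inputs of both servers, the law of the messages it receives depends only on its own tape and its own inputs.

Silent subprotocols with independent preprocessing compose. Indeed, each server's view is then generated step by step by kernels that depend only on its earlier view. The *cost* of a protocol is the number of reals sent or read from the tapes.

## 3 Exact aggregation protocol: two-server model

We first build polynomial arithmetic and an approximate comparison. We then use them to evaluate the remaining instructions exactly.

### 3.1 Polynomial aggregation

**Product.** Algorithm 1 multiplies a real held by S1 with a real held by S2. It corrects Beaver's protocol for wrap-around. Each correction is a bit times an element of $\mathbb T$, so one oblivious transfer handles it.

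> **Algorithm 1: Product**
>
> **Setup:** S1 holds $\alpha\in[0,K)$ and S2 holds $\beta\in[0,K)$. The dealer gives $r$ to S1 and $s$ to S2, independent and uniform on $[0,K)$, and shares $rs$.
>
> **Servers:**
> 1. S1 sets $c=\mathbf 1[\alpha+r\ge K]$ and $r'=r-Kc$, and sends $u=\alpha+r'$.
> 2. S2 sets $c'=\mathbf 1[\beta+s\ge K]$ and $s'=s-Kc'$, and sends $v=\beta+s'$.
> 3. Two precomputed oblivious transfers give $\langle c\cdot Ks\rangle$ and $\langle c'\cdot Kr'\rangle$.
> 4. Output $\langle\alpha v\rangle-\langle us'\rangle+\langle rs\rangle-\langle cKs\rangle-\langle c'Kr'\rangle$. The first two sharings are trivial.

Signed inputs are handled by a public shift. The servers can therefore share any *separable* quantity, meaning a finite sum $\sum_j\alpha_j\beta_j$ with bounded factors $\alpha_j$ known to S1 and $\beta_j$ known to S2. Sums and products of separable quantities are separable.

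**Lift.** For a pair of shares put $\hat a^{(j)}=\lfloor 8a^{(j)}/L\rfloor/8$ and

$$\mathrm{lift}\langle a\rangle=a^{(1)}+a^{(2)}-L\left\lfloor \hat a^{(1)}+\hat a^{(2)}+\tfrac12\right\rfloor .$$

Suppose $|a|\le L/4$ and write $a=a^{(1)}+a^{(2)}-Lc$ with $c$ an integer. Then $\hat a^{(1)}+\hat a^{(2)}-c\in(-\frac12,\frac14]$, so the lift equals $a$.

The floor term is constant on each of 64 rectangles. Hence the lift and its exponential are separable. This gives $\langle ab\rangle$ and $\langle e^a\rangle$ from $\langle a\rangle$ and $\langle b\rangle$. Addition is local.

**SoftTest$(a,I,\gamma)$.** Here $I$ is a public interval and $0<\gamma<L$. Each server trivially shares the leading $k=\lceil\log_2(L/\gamma)\rceil+2$ binary digits of $a^{(j)}/L$. The sum of the two digit strings modulo $2^k$ determines an arc of $\mathbb T$ that contains $a$ and is shorter than $\gamma$. A Boolean circuit of size $O(k)$, evaluated with additions and products, decides whether this arc meets $I$.

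The resulting shared bit is $1$ if $a\in I$, and $0$ if $a$ is at distance at least $\gamma$ from $I$ in $\mathbb T$. In all cases **the bit is a function of $a$ and either one of its shares**.

### 3.2 Non-polynomial aggregation

The next two subprotocols open a masked value whose law does not depend on the secret. The servers apply the function to this value in the clear and then remove the mask.

**PowerAndLog.** Let $a\in[1,M]$, $\lambda\in\{-1,\frac12\}$ and $\Lambda=2M$. Other compact positive intervals are handled by scaling.

1. The dealer draws $r$ with $\log r$ uniform on $[0,\log\Lambda)$, and shares $r$, $r^{-\lambda}$ and $\log r$.
2. Compute shares of $v=ar$ and $b=\mathrm{SoftTest}(v,[1,M],M)$.
3. Open $y=v\,(1+b(\Lambda-1))$.
4. Compute shares of $a^\lambda=y^\lambda r^{-\lambda}(1+b(\Lambda^{-\lambda}-1))$ and $\log a=\log y-\log r-b\log\Lambda$.

**Root.** Let $P$ be a shared monic complex polynomial of degree $k\ge2$. Suppose it is close to a public polynomial $P_0$ with distinct roots $\zeta_1,\dots,\zeta_k$. Let $z_j$ be the root of $P$ near $\zeta_j$, and let $\mathbf A$ be the companion matrix of $P$. The goal is $\langle z_1\rangle$.

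Identify polynomials of degree below $k$ with $\mathbb C^k$. The protocol uses a small ball $U\subset\mathbb C^k$ around the polynomial $Z$ and a number $\rho>0$, both fixed in Appendix A.2.

1. The dealer shares a uniform $T\in U$ and an independent uniform $\xi\in[0,1]$.
2. Compute shares of
$$Q(Z)=\det(Z-T(\mathbf A)),\qquad u=\xi/|\mathrm{disc}\,P|,\qquad q=\|Q-P_0\|^2+u.$$
3. Open $b=\mathrm{SoftTest}(q,[0,\rho],\rho)$. If $b=0$, restart with fresh preprocessing.
4. Open $Q$. Find its root $w_1$ nearest to $\zeta_1$, and put $R=Q/(Z-w_1)$.
5. Compute shares of $z_1=\mathrm{tr}\big(\mathbf A\,R(T(\mathbf A))\big)/R(w_1)$.

**The full protocol.** A branch-free rule may need different programs in different regions, and the region must stay secret. Cover $[-2B,2B]^{nd}$ by finitely many cubes with centers $x^j$ and half-widths $\gamma_j$. Choose them so that, on the cube of half-width $2\gamma_j$, a program $F_j$ built from the subprotocols above computes $F$.

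> **Algorithm 2: Two-Server Exact Aggregation**
>
> **Workers:** share $x_i\in[-B,B]^d$ and send one share to each server.
>
> **Servers:**
> 1. (**RangeCheck**) Replace missing or malformed shares by $0$. For each coordinate $a$, compute $b=\mathrm{SoftTest}(a,[-B,B],B)$ and replace $a$ by $\mathrm{lift}\langle b\rangle\cdot\mathrm{lift}\langle a\rangle$. Call the result $\tilde x$.
> 2. (**RegionSelection**) For each $j$, multiply coordinate-wise soft tests to get a shared bit $b_j$. This bit is $1$ if $\|\tilde x-x^j\|_\infty\le\gamma_j$ and $0$ if $\|\tilde x-x^j\|_\infty\ge2\gamma_j$.
> 3. (**Aggregation**) Compute shares of
> $$z=\sum_j b_j\prod_{l<j}(1-b_l)\;F_j\big(x^j+b_j(\tilde x-x^j)\big).$$
> 4. S2 sends its share of $z$ to S1, which outputs $z$.

### 3.3 Salient features

**Light workers.** As in [8], a worker sends $d$ reals to each server and keeps no state. It supplies no range proof.

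**Distance-based rules.** Section 3.1 makes the protocol of [8] exact on real inputs. The servers compute the squared distances and open them to S2. That server chooses bounded weights $p_i$ and shares them trivially, and $\sum_ip_ix_i$ is opened to S1. All other steps are silent.

**No trusted setup with three servers.** A third non-colluding server can act as the dealer. It receives only requests for more preprocessing, whose law does not depend on the inputs.

## 4 Theoretical guarantees

### 4.1 Exactness and privacy

**Lemma 1 (Real triples).** *Algorithm 1 is silent and outputs a sharing of $\alpha\beta$. Hence multiplication, exponentiation and SoftTest are silent.*

**Lemma 2 (Non-polynomial instructions).** *For large $L$, PowerAndLog is exact and silent. For every $P_0$ there are $U$, $\rho$ and a neighborhood of $P_0$ on which, for large $L$, Root is exact and silent and has bounded expected cost.*

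Proofs not given in this section are in Appendix A.

**Theorem 1 (Two servers suffice).**

*(a) Let $g$ be branch-free at every point of a compact set $\mathcal X\subset\mathbb R^N$. For large $L$, a silent protocol of bounded expected cost turns any sharing of $x\in\mathcal X$ into a sharing of $g(x)$.*

*(b) Let $F$ be a branch-free rule. In Algorithm 2, let an adversary control one honest-but-curious server and any set of malicious workers. The two messages of worker $i$ determine a vector $\tilde x_i\in[-2B,2B]^d$, which equals $x_i$ if the worker is honest. The output is $F(\tilde x)$ with probability one. The adversary's view can be generated exactly by a simulator that submits the corrupt vectors $\tilde x_i$ and learns only $F(\tilde x)$.*

### 4.2 Which rules can be private

Suppose a party tests a number that is zero at $x^0$ but not identically zero nearby. On inputs very close to $x^0$, it sees a number that is nonzero and extremely small. A fixed distribution of views almost never contains such a number, so the party notices. This leads to the converse.

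**Theorem 2 (Privacy removes branches).** *Suppose a protocol computes a rule $F$ exactly on an open set $\mathcal U$, with total exposure below $1$. Then $F$ is branch-free at every point of $\mathcal U$. If the parties may use any countable set of real-analytic instructions, $F$ is still real-analytic on $\mathcal U$.*

The theorem allows any number of servers, any preprocessing, interactive workers, and unbounded running time and communication. Together with Theorem 1 it gives our main result.

**Theorem 3 (Characterization).** *For a rule $F$ the following are equivalent.*

1. *$F$ is branch-free.*
2. *For every $B$, two servers compute $F$ exactly on $[-B,B]^{nd}$ with perfect privacy.*
3. *For every $B$, some number of servers compute $F$ exactly on $[-B,B]^{nd}$ with total exposure below $1$.*

The threshold $1$ is sharp for every rule that a single machine can compute. Let the dealer pick one of $m$ servers at random, and let the workers send their inputs to it. Each server then has exposure $1/m$.

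### 4.3 Algebraic rules

Branch-free functions are analytic. The converse fails, and for algebraic functions we can say exactly when.

Let $g$ be real-analytic near $x^0\in\mathbb R^N$ and algebraic over $\mathbb K=\mathbb C(x)$. Let $\mathcal O$ be the ring of holomorphic germs at $x^0$, and let $\mathcal M$ be its fraction field. Let $\mathbb E$ be the splitting field of the minimal polynomial of $g$ over $\mathbb K$, inside an algebraic closure of $\mathcal M$. Put

$$G=\mathrm{Gal}(\mathbb E/\mathbb K),\qquad H=\mathrm{Gal}(\mathbb E/\mathbb K(g)),\qquad D=\mathrm{Gal}(\mathbb E/\mathbb E\cap\mathcal M).$$

The local monodromy group $D$ describes how the conjugates of $g$ are permuted along small loops near $x^0$. Since $g$ is analytic, $D\le H$. A subgroup is *subnormal* if it is joined to $G$ by a finite chain of subgroups, each normal in the next.

**Theorem 4 (Galois criterion).** *The function $g$ is branch-free at $x^0$ if and only if $D\le S\le H$ for some subnormal subgroup $S$ of $G$.*

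**Example.** Let $g$ be the top eigenvalue of a real symmetric $3\times3$ matrix $(m_{ij})$ near $\mathrm{diag}(1,0,0)$. This eigenvalue is simple, so $g$ is analytic. The characteristic polynomial is irreducible, because the generic symmetric determinant is.

The squared difference of the other two eigenvalues is an analytic germ with lowest-order term $(m_{22}-m_{33})^2+4m_{23}^2$. That term is not the square of a linear form, so the discriminant is not a square in $\mathcal M$. Thus $G=S_3$, and $D=H$ has order two and is not subnormal.

The top eigenvalue therefore has no exact private protocol on any neighborhood of this matrix. It does have one near every matrix with three distinct eigenvalues. The obstruction is a collision between two eigenvalues that are not part of the output.

### 4.4 Combining with Byzantine robustness

Allouah et al. [13] show that the coordinate-wise trimmed mean is $(f,\kappa_0)$-robust with slack $0$, where

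$$\kappa_0=\frac{6f}{n-2f}\Big(1+\frac f{n-2f}\Big).$$

They also show that slack $0$ requires $\kappa\ge f/(n-2f)$. So $\kappa_0$ has the optimal order when $f/n$ is bounded away from $1/2$.

**Corollary 5.**

*(a) No rule that is $(f,\kappa)$-robust with slack $0$, for any finite $\kappa$, can be computed exactly on $[-B,B]^{nd}$ with total exposure below $1$. This holds for every countable set of analytic instructions.*

*(b) For each $0<\eta\le B$, two servers can compute, exactly and with perfect privacy, a rule that is $(f,\kappa_0)$-robust with slack $\eta$. The cost is $O(nd\log^2n\cdot\log(ndB/\eta))$.*

*Proof.* (a) If all inputs but one are zero, robustness forces $F=0$. So all partial derivatives of $F$ vanish at the origin. But $F(t,\dots,t)=t$, so $F$ is not differentiable there. Apply Theorem 2.

(b) Scale so that $B=1$. Sort each coordinate with Batcher's network, which has $O(n\log^2n)$ comparators and depth $\ell=O(\log^2n)$. Replace the two outputs of each comparator by

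$$\tfrac12\Big(a+b\pm\sqrt{(a-b)^2+\gamma^2}\Big),\qquad\gamma=\eta/(\ell\sqrt d),$$

and average the middle $n-2f$ outputs. The result is translation-equivariant and is given by a single program without tests.

An exact layer is 1-Lipschitz in the maximum norm, and a smoothed layer differs from it by at most $\gamma/2$. The result is therefore within $\eta$ of the trimmed mean. We may take $L$ polynomial in $nd/\eta$. Each range check and each comparator then costs $O(\log(nd/\eta))$. ∎

Part (a) uses only that the rule returns the common value when all inputs but one agree. It therefore covers Krum and Multi-Krum [2], Bulyan [3], the coordinate-wise median and trimmed mean [4], and the geometric median [5]. Since Theorem 2 is local, it also applies near any tie at which such a rule jumps or has a kink.

This answers the second question of the introduction. Revealing the distances suffices for exact Krum. Revealing any fixed number of bits, such as the selected index, does not.

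## 5 Analysis of overhead

We have not optimized constants. The costs of the subprotocols are as follows.

| Operation | Cost |
|---|---|
| Addition | $0$ |
| Multiplication, exponential | $O(1)$ |
| SoftTest | $O(1+\log(L/\gamma))$ |
| Inverse, square root, logarithm | $O(1)$ plus one SoftTest |
| Root near a fixed $P_0$ | $O(\log L)$ in expectation |

For a general branch-free rule we give no bound on the number of regions in Algorithm 2. However, no cost depends on a target precision, and this has a consequence for ordinary computers.

**Corollary 6 (Finite precision).** *Fix a branch-free rule $F$ and a bound $B$. For every $p$ there is a two-server protocol on bit strings that uses, in expectation, $O(1)$ rounds and $O(p)$ bits of communication and preprocessing. If all parties follow it, then for every $x\in[-B,B]^{nd}$:*

- *the output is within $2^{-p}$ of $F(x)$, except with probability $2^{-p}$;*
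- *each server's view is within total variation $2^{-p}$ of a law that depends only on $F(x)$.*

*The constants depend only on $F$ and $B$.*

For comparison, secure Newton iteration for inverses and square roots [14] needs a number of rounds that grows with $p$.

## 6 Literature review

**Secure robust aggregation.** The two-server architecture, and the goal of exactness on unquantized updates, come from [8]. Its appendix hides the distances by using a third server and comparisons of fixed-length integers. Corollary 5 shows that this variant has no exact real-valued counterpart.

**Secure computation on real data.** The closest constructions are those of Abbe, Khandani and Lo [9]. They add bounded reals with perfect privacy, but their real inner product is only approximately private. Guo et al. [10] run Beaver's protocol in floating point and bound the leakage. Cadambe et al. [11] trade differential privacy against accuracy for non-interactive multiplication. Our protocols avoid such trade-offs by using interaction and preprocessing.

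**Infinite domains.** Chor and Kushilevitz [15] show that secret sharing is impossible over countably infinite domains and possible over the reals. Chor, Geréb-Graus and Kushilevitz [16] show that the completeness theorem of [6] fails over the integers, and relate privacy there to communication complexity. Theirs is the closest earlier characterization, but it concerns discrete messages. Woodruff and van Dijk [17] rule out key agreement for unbounded parties that use field operations and random reals.

**Techniques.** We use Beaver's triples [7] and precomputed oblivious transfer [18]. Correcting wrap-around with carry bits is standard over finite rings [19, 20], as is exponentiating shares locally [21]. Multiplicative masking goes back to Bar-Ilan and Beaver [22]. Root combines the classical Tschirnhaus transformation with rejection sampling, used to hide a secret as in [23]. The necessity half of Theorem 4 follows the tower arguments of Abel and Liouville; see [24].

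## 7 Conclusion

We have shown that exact private aggregation on real machines is possible precisely for branch-free rules, and that two servers then achieve perfect privacy. The standard robust rules fall outside this class, while smoothed rules of nearly the same accuracy fall inside it.

The impossibility results concern exact outputs and worst-case inputs. They do not rule out quantized protocols, or privacy on average over random inputs. It remains open whether the construction extends to malicious servers, and whether the Galois obstruction survives arbitrary analytic instructions.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

We first recall precomputed oblivious transfer. A receiver holds a bit $c$ and a sender holds $g\in\mathbb T$. The dealer gives the sender uniform $m_0,m_1\in\mathbb T$. It gives the receiver a uniform bit $e$ together with $m_e$.

The receiver sends $h=c\oplus e$. The sender replies with $w=m_{1-h}-m_h-g$ and outputs $-m_h$. The receiver outputs $m_e$ if $c=0$, and $m_e-w$ if $c=1$. In both cases its output is $m_h+cg$, so the two outputs share $cg$.

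In Algorithm 1 we have $\alpha=u-r'$ and $\beta=v-s'$ over $\mathbb R$. Hence

$$\alpha\beta=\alpha v-us'+r's',\qquad r's'=rs-cKs-c'Kr'.$$

All local products are taken in $\mathbb R$ before reduction modulo $L$. The output is therefore a sharing of $\alpha\beta$.

Fix both inputs and the tape of S1. This server receives three messages:

- $v=\beta+s \bmod K$, masked by $s$;
- one message $w$, masked by $m_{1-e}$;
- one bit $h$, masked by the dealer's bit for S2.

Given the tape of S1, the three masks are independent and uniform. So are the three messages. The argument for S2 is symmetric.

Multiplication, exponentiation and SoftTest consist of local steps and calls to Algorithm 1. They are silent by composition, for arbitrary input shares. ∎

### A.2 Proof of Lemma 2

We use the following observation. Suppose the dealer shares a random mask uniformly and the servers then run silent steps. Fix one server's tape and input shares. Conditionally on any value of the mask and of the secret, its view has the same law. Hence, **given that view, the mask still has its original law**.

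An opening message is determined by the opened value and the receiver's own share. It therefore suffices to show that, given the view, the opened values have a law that does not depend on the secret.

**PowerAndLog.** The formulas in step 4 follow from $y=\Lambda^bar$.

For silence, note that $v\in[1,M\Lambda)$. Let $v^*$ be the unique element of $v\Lambda^{\mathbb Z}$ in $(M,M\Lambda]$. Since $\log v$ is uniform on an interval of length $\log\Lambda$, the law of $v^*$ does not depend on $a$. There are three cases.

- If $v\le M$, then $b=1$ and $y=\Lambda v=v^*\ge\Lambda$.
- If $v\ge\Lambda$, then $b=0$ and $y=v=v^*\ge\Lambda$.
- If $M<v<\Lambda$, then $v^*=v<\Lambda$. The bit $b$ is a function of $v^*$ and the server's own share of $v$.

The value of $v^*$ tells the third case from the first two. So $y$ is a function of $v^*$ and the view, and this function does not involve $a$. The steps after the opening are silent.

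**Root: parameters.** Let $\gamma$ be one third of the smallest distance between the $\zeta_j$. Put

$$\Delta=\{w\in\mathbb C^k:|w_j-\zeta_j|<\gamma\text{ for all }j\},\qquad Q_w=\prod_j(Z-w_j).$$

Let $V_P$ be the Vandermonde map $T\mapsto(T(z_j))_j$. We choose $U$, a compact neighborhood $\mathcal N$ of $P_0$ consisting of polynomials with distinct roots, and $\rho>0$, so that every $P\in\mathcal N$ satisfies:

1. $V_PU\subset\Delta$;
2. $\{w\in\Delta:\|Q_w-P_0\|^2<2\rho\}\subset V_PU$;
3. $2\rho\,|\mathrm{disc}\,P|\le1$.

Condition 1 holds for small $U$ and $\mathcal N$, because $V_{P_0}$ maps the center of $U$ to $\zeta$. By continuity, $V_P^{-1}w\in U$ for all $(P,w)$ near $(P_0,\zeta)$. The left side of condition 2 shrinks to $\{\zeta\}$ as $\rho\to0$. Shrinking $\mathcal N$ and $\rho$ therefore gives conditions 2 and 3.

On $\mathcal N$, the number $|\mathrm{disc}\,P|^2$ lies in a compact positive interval. So step 2 needs only polynomial arithmetic and PowerAndLog.

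**Root: silence.** Put $w=V_PT$, so that $Q=Q_w$. The real Jacobian of $V_P$ is $|\det V_P|^2=|\mathrm{disc}\,P|$. The map $(T,\xi)\mapsto(w,u)$ therefore preserves volume. Hence $(w,u)$ has constant density $1/\mathrm{vol}\,U$ on $V_PU\times[0,1/|\mathrm{disc}\,P|]$.

By conditions 2 and 3, this set contains

$$\Omega=\{(w,u)\in\Delta\times[0,\infty):\|Q_w-P_0\|^2+u<2\rho\},$$

and $\Omega$ does not depend on $P$. Given the view, $b$ is a fixed function of $q$, and it vanishes outside $\Omega$. So the probability that $b=1$, and the law of $Q$ on that event, do not depend on $P$. Each attempt is therefore silent.

Each attempt succeeds with probability at least $\mathrm{vol}\{(w,u)\in\Omega:q\le\rho\}/\mathrm{vol}\,U>0$. This bounds the expected cost.

**Root: exactness.** Since $w\in\Delta$, the root of $Q$ nearest to $\zeta_1$ is $w_1=T(z_1)$. The eigenvalues of $\mathbf A\,R(T(\mathbf A))$ are $z_jR(w_j)$, and they vanish for $j\ne1$. Moreover $|R(w_1)|\ge\gamma^{k-1}$. This proves step 5.

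In both subprotocols, every value that is lifted, tested or opened has a bound independent of $L$. It suffices to take $L$ at least four times that bound. ∎

### A.3 Proof of Theorem 1

(a) At each point of $\mathcal X$, take a program without tests for $g$. By continuity there is a closed cube around the point, of some half-width $2\gamma$, on which the program computes $g$ and:

- each denominator stays in a compact interval that does not contain zero;
- each argument of a logarithm stays in a compact positive interval;
- each polynomial whose root is extracted stays in the neighborhood from Lemma 2, where $P_0$ is its value at the center.

Finitely many of the cubes of half-width $\gamma$ cover $\mathcal X$. Run steps 2 and 3 of Algorithm 2 with these cubes and programs.

The point $x^j+b_j(x-x^j)$ always lies in the $j$-th larger cube, so Lemmas 1 and 2 apply to every instruction. At least one $b_j$ equals $1$. Only the first such index contributes to the sum, and it contributes $g(x)$. All intermediate values have bounds independent of $L$. For large $L$ the protocol is thus exact, and it is silent by composition.

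(b) The bit $b$ in RangeCheck depends only on the worker's two shares. If $b=0$, the result is $0$. If $b=1$, the shares sum to some $a$ with $|a|<2B\le L/4$, and the result is $a$. An honest worker always has $b=1$. So $\tilde x$ is as claimed, and part (a) gives the output $F(\tilde x)$.

The simulator draws the corrupt server's tape and a uniform share for each honest worker. It runs the adversary to obtain the corrupt workers' messages. From these it computes their vectors $\tilde x_i$, submits them, and receives $z=F(\tilde x)$.

Steps 1–3 are silent, so it can sample their messages from the corrupt server's own data. If that server is S1, the last message is $z$ minus the server's own share of $z$. This reproduces the real view exactly. ∎

### A.4 Proof of Theorem 2

Fix $x^0\in\mathcal U$. Choose $\tau>0$ so that the closed cube of half-width $2\tau$ around $x^0$ lies in $\mathcal U$, and let $\mathcal V$ be the cube of half-width $\tau$. Draw $t$ uniformly from $[-\tau,\tau]^d$, independently of the tapes. Let $\omega$ consist of $t$ and all tapes. For $x\in\mathcal V$, *the run $(x,\omega)$* is the execution on input $x+t$.

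**Step 1: one measure dominates all views.** For every party, $e_\pi(x+t)=e_\pi(x)+t$. This vector has density at most $(2\tau)^{-d}$, and it lies in a cube $W$ that does not depend on $x\in\mathcal V$. Define the finite measure

$$\nu_\pi(E)=C\,(2\tau)^{-d}\int_W\mathrm{Sim}_\pi(e,E)\,de .$$

Averaging (1) over $t$ gives

$$\Pr[\mathrm{View}_\pi(x+t)\in E]\le\nu_\pi(E)+\delta_\pi\qquad\text{for all }x\in\mathcal V. \tag{2}$$

Let $E_{\pi,\rho}$ be the set of views on which the program of $\pi$ halts, having tested some number with absolute value in $(0,\rho)$. A halting program makes finitely many tests, so these sets decrease to the empty set as $\rho\to0$. Hence

$$\nu_\pi(E_{\pi,\rho})\to0 . \tag{3}$$

**Step 2: freeze a run.** Fix $\omega$ such that the run $(x^0,\omega)$ halts, and freeze the outcomes of all its tests. The instructions executed by all parties, in order, form one program without tests in the variable $x$. Its constants include $t$ and the finitely many tape cells that were read.

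Each instruction has an open domain, so this program is defined on a ball around $x^0$. The tested numbers $h_1(x),\dots,h_k(x)$ are analytic on that ball.

Call $\omega$ *stable* if every $h_l$ is either nonzero at $x^0$ or identically zero. In that case all signs are constant on a smaller ball, and there every run $(x,\omega)$ follows the frozen program.

If $\omega$ is not stable, consider the first $l$ with $h_l(x^0)=0$ and $h_l\not\equiv0$. We *blame* the party that makes this test.

These events are measurable. There are countably many frozen programs, and for each of them the Taylor coefficients of $h_l$ at $x^0$ are Borel functions of $\omega$.

**Step 3: party $\pi$ is blamed with probability at most $\delta_\pi$.** Draw $y$ uniformly from $[-\tau,\tau]^{nd}$, independently of $\omega$, and put $x^j=x^0+y/j$ for $j\ge1$. Almost surely all the runs $(x^j,\omega)$ halt.

Suppose $\omega$ blames $\pi$ at test $l$. The earlier tests have constant signs near $x^0$. For large $j$, the run $(x^j,\omega)$ therefore reaches test $l$, and the tested value is $h_l(x^j)$. This value tends to zero. For almost every $y$ it is never zero, since the zero set of a nonzero analytic function on a ball is null.

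So for each $\rho>0$, the view of $\pi$ lies in $E_{\pi,\rho}$ for all large $j$. By Fatou's lemma and (2),

$$\Pr[\pi\text{ is blamed}]\le\liminf_{j\to\infty}\Pr[\mathrm{View}_\pi(x^j+t)\in E_{\pi,\rho}]\le\nu_\pi(E_{\pi,\rho})+\delta_\pi .$$

Let $\rho\to0$ and use (3). Summing over the parties gives

$$\Pr[\omega\text{ is stable}]\ge1-\sum_\pi\delta_\pi>0 .$$

**Step 4: a frozen program computes $F$.** For $\lambda\le\tau$, let $\Sigma_\lambda$ be the set of stable $\omega$ whose frozen program is followed on the whole ball of radius $\lambda$ around $x^0$. The union of these sets over rational $\lambda>0$ has positive probability. Fix $\lambda$ such that $\Sigma_\lambda$ is not contained in a null set.

For $\omega\in\Sigma_\lambda$, let $\Phi_\omega(x)$ be the output of the frozen program minus $t$. For each fixed $x$ in the ball, exactness and equivariance give $\Phi_\omega(x)=F(x)$ outside a null set of $\omega$.

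Remove from $\Sigma_\lambda$ the null sets belonging to a countable dense set of points $x$. The remaining $\Phi_\omega$ are continuous and agree on that set, so they all equal one function $\Phi$. For any $x$ in the ball, some remaining $\omega$ also avoids the null set belonging to $x$. Hence $F(x)=\Phi(x)$ on the whole ball, and $F$ is branch-free at $x^0$.

The argument used only that the instructions are countably many analytic functions on open sets. For any such instruction set $\Phi$ is analytic, which proves the last claim. ∎

### A.5 Proof of Theorem 4

**Necessity.** Take a program without tests for $g$. We build fields $\mathbb K=\mathbb K_0\subset\dots\subset\mathbb K_r\subset\mathcal M$ that contain its successive results. Each field will be closed under partial derivatives. Each step will be either a finite Galois extension or a simple transcendental extension.

- Arithmetic instructions need no extension.
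- Suppose a root is extracted from a polynomial with coefficients $u_l+\mathrm iv_l$, where $u_l,v_l\in\mathbb K_j$ are real germs. Adjoin all its roots, and all roots of the polynomial with coefficients $u_l-\mathrm iv_l$. Each of the two polynomials has distinct roots at $x^0$, so these roots lie in $\mathcal O$. The extension is Galois and contains the real and imaginary parts of the chosen root.
- Suppose $\theta=e^u$ is algebraic of degree $k$ over $\mathbb K_j$. Derivations extend uniquely to algebraic extensions, so every conjugate $\theta'$ satisfies $\partial\theta'=\theta'\,\partial u$. The norm $c\in\mathbb K_j$ therefore satisfies $\partial c=kc\,\partial u$. Thus $\theta^k/c$ is constant and $\theta^k\in\mathbb K_j$. Since $\mathbb C\subset\mathbb K_j$, adjoining $\theta$ is a Galois extension.
- Suppose $\theta=\log u$ is algebraic of degree $k$ over $\mathbb K_j$. All its conjugates have the same derivatives, so $\theta-\mathrm{Tr}(\theta)/k$ is constant. Hence $\theta\in\mathbb K_j$.
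- Any other exponential or logarithm gives a simple transcendental extension that is closed under derivatives.

Put $G_j=\mathrm{Gal}(\mathbb E/\mathbb E\cap\mathbb K_j)$. Restriction identifies $G_j$ with $\mathrm{Gal}(\mathbb E\mathbb K_j/\mathbb K_j)$. Under this identification, $G_{j+1}$ is the subgroup fixing $\mathbb E\mathbb K_j\cap\mathbb K_{j+1}$. This intersection is Galois over $\mathbb K_j$ for a Galois step, and equals $\mathbb K_j$ for a transcendental step. So $G_{j+1}$ is normal in $G_j$.

The group $S=G_r$ is therefore subnormal in $G$. Since $g\in\mathbb K_r\subset\mathcal M$, we have $D\le S\le H$.

**Sufficiency.** Take a chain $G=G_0\trianglerighteq\dots\trianglerighteq G_r=S$, and now let $\mathbb K_j$ be the fixed field of $G_j$. Each $\mathbb K_{j+1}/\mathbb K_j$ is Galois, and $g\in\mathbb K_r\subset\mathcal M$.

Let $\mathcal A_j$ be the integral closure of $\mathbb C[x]$ in $\mathbb K_j$. Since $\mathcal O$ is integrally closed, $\mathcal A_j\subset\mathcal O$. Let $\mathfrak p_j\subset\mathcal A_j$ be the maximal ideal of germs vanishing at $x^0$, and let $\mathcal R_j$ be the localization of $\mathcal A_j$ at $\mathfrak p_j$.

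We first show that

$$\mathcal R_j=\mathbb K_j\cap\mathcal O. \tag{4}$$

By Zariski's theorem [25], the completed local ring of a normal variety is a domain. So the completion $\widehat{\mathcal R}_j$ is a domain of dimension $N$. Taylor expansion maps it onto $\mathbb C[[x-x^0]]$, which also has dimension $N$. This map is therefore an isomorphism.

Now let $a,b\in\mathcal R_j$ with $a/b\in\mathcal O$. Then $a\in b\widehat{\mathcal R}_j\cap\mathcal R_j=b\mathcal R_j$, by faithful flatness of the completion. This proves (4). In particular, $\mathcal R_j$ is closed under partial derivatives.

Next let $\Gamma=\mathrm{Gal}(\mathbb K_{j+1}/\mathbb K_j)$, which acts on $\mathcal A_{j+1}$. Suppose $\sigma\in\Gamma$ fixes the ideal $\mathfrak p_{j+1}$. Then $\sigma$ preserves $\mathcal R_{j+1}$ and the values of its elements at $x^0$. It also commutes with partial derivatives. So it preserves Taylor series and is the identity.

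The maximal ideals $\sigma^{-1}\mathfrak p_{j+1}$, for $\sigma\in\Gamma$, are therefore distinct. By the Chinese remainder theorem there is $\theta\in\mathcal A_{j+1}$ whose values $(\sigma\theta)(x^0)$ are pairwise distinct. The polynomial

$$P(Z)=\prod_{\sigma\in\Gamma}(Z-\sigma\theta)$$

has coefficients in $\mathcal A_j$ and distinct roots at $x^0$. One root instruction yields $\theta$ from these coefficients. For any $b\in\mathcal A_{j+1}$, Lagrange's formula gives

$$b=\frac{W_b(\theta)}{P'(\theta)},\qquad W_b(Z)=\sum_{\sigma\in\Gamma}\sigma(b)\frac{P(Z)}{Z-\sigma\theta}\in\mathcal A_j[Z],$$

and $P'(\theta)$ does not vanish at $x^0$.

By induction from $\mathcal A_0=\mathbb C[x]$, every element of $\mathcal A_r$ is branch-free at $x^0$, as a complex-valued function of real $x$. By (4), $g$ is a quotient of two such elements, with a denominator that is nonzero at $x^0$. ∎

### A.6 Proof of Corollary 6

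Modify Algorithm 2 by adding a fresh uniform sharing of zero to every sharing before it is lifted, tested or opened. This preserves exactness and privacy. Given that a step is reached, every real message and every share whose digits are read is now uniform on its circle.

The local computations are Lipschitz on their bounded ranges, with three exceptions: choosing the representative of a share, reading its leading digits, and computing a carry in Algorithm 1. Each exception compares a uniform number with a constant number of thresholds. Opened bits are decoded by rounding to the nearest integer.

Give inputs and tape cells level $0$. Give a real message level one more than the largest level among the inputs, tape cells and messages from which it is computed. Rejected attempts of Root are discarded, so levels are bounded by a constant $J$. In the finite protocol, numbers of level $j$ are rounded down to $2p(J+1-j)$ binary places. The protocol aborts after $C'p$ attempts, for a large constant $C'$.

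Couple the finite run with the real run. Suppose that so far all discrete decisions agree, and each finite message is the rounding of the corresponding real message. The sender of a level-$j$ message then knows the real message up to $O(2^{-2p(J+2-j)})$. It rounds correctly unless the real message is that close to a grid point or to the wrap-around point. This has probability $O(2^{-2p})$. Each discrete decision is likewise wrong with probability $O(2^{-2p})$.

The real run has $O(1)$ steps in expectation, and it exceeds the attempt limit with probability $O(2^{-2p})$. So the coupling fails with probability $O(2^{-2p})$. Because of the attempt limit, failures add only $O(1)$ to the expected cost.

When the coupling holds, each finite view is a function of the real view, and the output error is $O(2^{-2p})$. By Theorem 1, the law of the real view depends only on $F(x)$. This proves the claim for large $p$, and hence for all $p$. ∎
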